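# Time-Entanglement QKD with Few Public Messages: Maximal Key Length and the Diversity–Multiplexing Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-entanglement quantum key distribution, Alice and Bob turn noisy photon arrival times into a secret key by public discussion. We study the source model in which the only impairment is Gaussian detector jitter, of standard deviation $\sigma\le1/4$ frame lengths, and Eve sees only the discussion. Suppose that there are $n$ photon pairs, that the discussion has at most $M$ possible transcripts, and that the keys may disagree with probability $\varepsilon\le1/2$. With $m=\min(M-1,n)$, we prove that the longest perfectly secret key has

$$m\log^+\frac1{\sigma\sqrt{\ln(1/\varepsilon)}}+(n-m)\log^+\frac{\varepsilon^{1/(m+1)}}{\sigma}+\mathcal O(n\log 2n)$$

bits, with an absolute constant in the remainder. The upper bound covers all quantizers and all interactive protocols. The lower bound uses a single message. For fixed $n$ and $M$, this determines the diversity–multiplexing tradeoff. A key carrying $r\le n$ times the secrecy capacity of one pair admits infinite diversity if and only if $M\ge r+1$. Otherwise, its optimal diversity order is $M(n-r)/(2(n-M+1))$.

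## I. Introduction

Quantum key distribution (QKD) gives two distant parties, Alice and Bob, a common random string that is hidden from an eavesdropper, Eve. In time-entanglement QKD (TE-QKD), the randomness comes from the arrival times of entangled photons, so one pair can supply many key bits [1]–[3]. Detector jitter makes the two recorded times differ, and the parties need a public discussion to reach identical keys.

Boutros and Soljanin [1] established two laws for this source at high signal-to-noise ratio (SNR) $\gamma=1/\sigma^2$. The secrecy capacity grows like $\frac12\log\gamma$ per pair. The probability that the bin numbers disagree decays only like $\gamma^{-1/2}$, as on a fading channel of diversity order $1/2$. They raised this order with error-correcting codes. Al-Qahtani, Li, and Boutros [4] then discovered that some short codes have infinite diversity. They characterized these codes under bounded-distance and soft decoding, and derived bounds on their rates.

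In both works, diversity is evaluated for a given architecture: Alice quantizes with a fixed number of fixed bins and sends a syndrome. This leaves open what the source itself permits. How long and how reliable can a key from $n$ photon pairs be, over all protocols? How much discussion does infinite diversity require when the key is a given fraction of capacity? For fading channels, the relation between rate and reliability is the diversity–multiplexing tradeoff of Zheng and Tse [5].

This paper answers these questions in the model of [1]. We determine the maximal key length to within $\mathcal O(\log 2n)$ bits per photon, uniformly in the jitter, the error probability, and the number $M$ of transcripts. For fixed $n$, the gap stays bounded while the key length grows with the SNR. The formula has a simple reading. A discussion with $M\le n$ transcripts gives Gaussian reliability to exactly $M-1$ of the $n$ dimensions. The other dimensions behave like a fading channel of diversity $M/2$. The obstruction to doing better is topological.

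The general theory of key agreement starts with [6], [7]. Rate-limited discussion is treated in [8], [9], and second-order asymptotics in [10]. Those results fix the source and let $n$ grow. The one-shot converse of [11] holds for every $n$, but it does not depend on $M$.

We use several existing ideas. Shifted quantizers whose index reveals nothing about the key are known as zero-leakage helper data [12]. Robust rounding in $n$ dimensions with $n+1$ alternatives goes back to Lebesgue's covering theory and is used in derandomization; see [13], [14]. Proposition 2 is this classical construction. Gromov's filling method [15] was used by Karasev [16] to find large monochromatic components in a colored grid, a result obtained independently by Matdinov [17]. Section IV adapts Karasev's argument. The new steps are a reduction from interactive protocols to grid labelings at two scales, and a two-level code that meets the resulting bound with perfect secrecy.

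Section II fixes notation and lists the results, and Section III defines the model. Section IV proves the grid inequality, which Section V turns into upper bounds on the key length. Section VI constructs the codes. Section VII combines the bounds and derives the tradeoff.

## II. Notation and Main Contributions

We write $\log$ for the binary logarithm, $\log^+x=\max(0,\log x)$, $\mathbb Z_N=\{0,\dots,N-1\}$, and $\{x\}=x-\lfloor x\rfloor$. Half-open intervals are written $[a,b[$. The Gaussian tail function is $Q$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Constants in $\mathcal O(\cdot)$ are absolute.

Throughout, $n\ge1$, $M\in\{1,2,\dots,\infty\}$, $0<\sigma\le1/4$, and $0<\varepsilon\le1/2$. We set $\gamma=1/\sigma^2$, $E=\ln(1/\varepsilon)$, $m=\min(M-1,n)$, and

$$F=m\log^+\frac1{\sigma\sqrt E}+(n-m)\log^+\frac{\varepsilon^{1/(m+1)}}\sigma.\tag{1}$$

Since $E/M\le e^{2E/M}$, we have

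$$\sqrt E\le\sqrt n\,\varepsilon^{-1/M}\qquad\text{for }M\le n.\tag{2}$$

Our contributions, all for the model of Section III, are the following.

- We prove that the maximal key length is $F+\mathcal O(n\log 2n)$, see Theorem 3. For this formula, the order of the remainder cannot be reduced, see Proposition 3.
- For $M\le n$, we prove a converse for every randomized interactive protocol, see Theorem 1. We match it with a one-way code that needs no privacy amplification, see Theorem 2.
- We find the exact diversity–multiplexing tradeoff for every $n$ and $M$, see Corollary 1. Interaction does not improve it.
- Where the optimal diversity is finite and positive, we find the smallest error probability up to a constant factor, see Corollary 2.

## III. Channel Model and Key-Agreement Protocols

We use the unit-frame model of [1]. The measured positions of a photon pair are

$$\tilde X=U+Z_1,\qquad\tilde Y=U+Z_2,$$

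where $U$ is uniform on $[0,1[$, the jitters $Z_1,Z_2$ are $\mathcal N(0,\sigma^2)$, and all three are independent. A frame is valid if both positions lie in $[0,1[$. Alice and Bob hold $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. The pairs $(X_i,Y_i)$ are independent copies of $(\tilde X,\tilde Y)$ conditioned on validity.

**Lemma 1.** *Let $g$ be the $\mathcal N(0,2\sigma^2)$ density. On $[0,1[^2$, the densities of one pair satisfy*

$$0.49\,g(x-y)\le p(x,y)\le2g(x-y),\qquad p(x)\le2,\qquad p(y|x)\le5g(x-y).$$

*Proof.* The probability $\nu$ of a valid frame is at least $1-4\int_0^\infty Q(u/\sigma)\,du=1-4\sigma/\sqrt{2\pi}\ge1/2$. Put $f_s(x)=Q(-x/s)-Q((1-x)/s)$. For $x\in[0,1]$ and $s\le\sqrt2/4$, we have $0.49\le f_s(0)\le f_s(x)\le1$. Integration over $U$ gives

$$p(x,y)=\nu^{-1}g(x-y)\,f_{\sigma/\sqrt2}\big((x+y)/2\big).$$

This proves the first two claims. It also gives $p(x)\ge0.49\,\nu^{-1}f_{\sqrt2\sigma}(x)\ge0.49^2/\nu$, which proves the third. ∎

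In a *protocol*, Alice and Bob use private randomness and exchange finite binary messages in any number of rounds. The transcript $T$ takes at most $M$ values, so a discussion of $b$ bits corresponds to $M=2^b$. The earlier selection of valid frames is not counted. The parties then output keys $K_A,K_B$ in a set of size $S$. We require *perfect secrecy*: $K_A$ is uniform and independent of $T$. The error probability is $P_e=\mathbb P(K_A\ne K_B)$. Let $S^*=S^*(n,M,\sigma,\varepsilon)$ be the largest $S$ attainable with $P_e\le\varepsilon$.

An independent public random seed would not change $S^*$, because a good value of the seed can be fixed. Perfect secrecy is also no real restriction. Suppose that $(K_A,K_B,T)$ is within total variation $\varepsilon\le1/4$ of an ideal common key independent of $T$. By maximal coupling given $T$, Alice can make her key perfectly secret with $P_e\le2\varepsilon$, as in [10, Prop. 1]. Replacing $\varepsilon$ by $2\varepsilon$ changes $F$ by $\mathcal O(n)$.

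Every protocol has the usual product form

$$\mathbb P(T=t,K_A=k,K_B=k'\mid X=x,Y=y)=a_{t,k}(x)\,b_{t,k'}(y).\tag{3}$$

Here $a_{t,k}(x)\in[0,1]$ is the probability that Alice's private randomness is consistent with $t$ and produces $k$. The function $b_{t,k'}$ is defined in the same way for Bob. We will use (3) with an elementary inequality. If $a_k,b_k\ge0$ and $k^*$ maximizes $a_k$, then

$$\sum_{k\ne k^*}a_kb_k\le\sum_{k\ne k^*}a_{k^*}b_k\le\sum_{k\ne k'}a_kb_{k'},\tag{4}$$

where the last sum runs over ordered pairs.

## IV. Rainbow Paths in a Labeled Grid

Consider the cubical complex with vertex set $\{0,\dots,\ell-1\}^n$. A *$k$-cochain* $z$ assigns an element of $\mathbb F_2$ to each $k$-dimensional face. Its weight $|z|$ is the number of nonzero values. Its coboundary $\delta z$ assigns to each $(k+1)$-face the sum of $z$ over the facets of that face. The following lemma is the cochain version of [16, Lemma 2.6].

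**Lemma 2.** *If $z$ is a $k$-cochain with $k\ge1$ and $\delta z=0$, then $z=\delta f$ for some $f$ with $|f|\le\ell|z|$.*

*Proof.* We use induction on $n$. For $n=0$, we have $z=0$. For $n\ge1$, slice along the first coordinate. Let $z_t$ be the restriction of $z$ to slice $t$. Let $y_t$ be its restriction to the faces joining slices $t$ and $t+1$, viewed as a $(k-1)$-cochain in dimension $n-1$. The condition $\delta z=0$ says that $\delta z_t=0$ and $\delta y_t=z_t+z_{t+1}$.

Choose $t^*$ minimizing $|z_t|$. By induction, $z_{t^*}=\delta f^*$ with $|f^*|\le\ell|z_{t^*}|\le\sum_t|z_t|$. On slice $t$, let $f$ be $f^*$ plus the sum of the $y_{t'}$ lying between slices $t^*$ and $t$. Let $f$ vanish on the faces joining slices. Then $\delta f=z$, and $|f|\le\ell(|f^*|+\sum_t|y_t|)\le\ell|z|$. ∎

A *$k$-path* is a sequence of vertices $u_0,\dots,u_k$ in which each step increases one coordinate by $1$, and the $k$ coordinates used are distinct. Given a labeling of the vertices, a path is *rainbow* if its $k+1$ labels are distinct. Let $R_k(i)$ be the number of rainbow $k$-paths containing the label $i$.

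**Lemma 3.** *Every labeling has a label $i$ such that*

$$\ell^n\le\sum_{k=0}^nk!\,\ell^kR_k(i).\tag{5}$$

*Proof.* For a set $s$ of $k+1$ labels, define the $k$-cochain $c_s$ as follows. Its value on a face is the parity of the number of $k$-paths in that face whose label set is $s$. We claim that

$$\delta c_s=\sum_{j\notin s}c_{s\cup\{j\}}.\tag{6}$$

Fix a $(k+1)$-face. Count, modulo $2$, the ways to choose a $(k+1)$-path in it and delete one vertex so that the remaining label set is $s$. Deletions of interior vertices cancel in pairs, by exchanging the two adjacent steps. Deletions of end vertices produce each $k$-path of each facet once. The count is therefore the left side of (6). On the other hand, a given path contributes $1$ if its label set is $s\cup\{j\}$ with $j\notin s$, contributes $2$ if its label set is $s$, and contributes $0$ otherwise. This proves (6).

We now define cochains $z_s$ and $f_s$ by descending induction on $|s|$. Both vanish for $|s|>n+1$. Otherwise, put

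$$z_s=c_s+\sum_{j\notin s}f_{s\cup\{j\}}.$$

By (6) and the relations $\delta f_{s'}=z_{s'}$ for larger sets,

$$\delta z_s=\sum_{j\notin s}\big(c_{s\cup\{j\}}+z_{s\cup\{j\}}\big)=\sum_{j\notin s}\ \sum_{j'\notin s\cup\{j\}}f_{s\cup\{j,j'\}}=0.$$

If $|s|\ge2$, Lemma 2 supplies $f_s$ with $\delta f_s=z_s$ and $|f_s|\le\ell|z_s|$.

Each $z_{\{i\}}$ is a function on the vertices with zero coboundary, so it is constant. In $\sum_iz_{\{i\}}$, every $f_{\{i,j\}}$ occurs twice, so the sum equals $\sum_ic_{\{i\}}=1$. Hence $|z_{\{i\}}|=\ell^n$ for some $i$.

For this $i$, let $\zeta_k$ be the sum of $|z_s|$ over the sets $s\ni i$ of size $k+1$. A set of size $k+2$ containing $i$ has $k+1$ such subsets. Thus $\zeta_k\le R_k(i)+(k+1)\ell\,\zeta_{k+1}$. Since $\zeta_0=\ell^n$ and $\zeta_{n+1}=0$, iteration gives (5). ∎

## V. Upper Bounds on the Secret Key Length

In this section, we fix a protocol with key size $S$ and $P_e\le\varepsilon$.

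### A. Unlimited Discussion

**Proposition 1.** *For every $M\le\infty$,*

$$S\le4\sigma^{-n}\qquad\text{and}\qquad S\le4\Big(1+\frac{12n^{3/2}}{\sigma\sqrt E}\Big)^n.\tag{7}$$

*Proof.* Let $\bar a_{t,k}$ and $\bar b_{t,k}$ be the integrals of $a_{t,k}$ and $b_{t,k}$ over $[0,1[^n$. By (3), the numbers $q_t=(\sum_k\bar a_{t,k})(\sum_k\bar b_{t,k})$ sum to $1$. By Lemma 1, the density of $(X,Y)$ is at most $\sigma^{-n}$. Hence $\mathbb P(T=t,K_A=K_B=k)$ is at most $\sigma^{-n}\bar a_{t,k}\bar b_{t,k}$. By secrecy, it is also at most $\mathbb P(T=t)/S$. Taking the geometric mean and applying Cauchy–Schwarz twice gives

$$\frac12\le(S\sigma^n)^{-1/2}\sum_t\sqrt{\mathbb P(T=t)\,q_t}\le(S\sigma^n)^{-1/2}.$$

This is the first bound. It implies the second when $E\le144n^3$.

Let $E>144n^3$. Divide $[0,1[^n$ into $N^n$ equal boxes, where $N=\lceil\sqrt n/(\sigma\sqrt E)\rceil$. A given point separates $X_i$ from $Y_i$ with probability at most $2\int|z|g(z)\,dz\le3\sigma$. So $X$ and $Y$ share a box with probability at least $1-3n(N-1)\sigma\ge3/4$. For a box $\mathcal B$, the largest and smallest values of the joint density on $\mathcal B\times\mathcal B$ have ratio at most

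$$5^n\exp\big(n/(4N^2\sigma^2)\big)\le5^ne^{E/4}.$$

For each $t$ and $\mathcal B$, apply (4) to the integrals of $a_{t,k}$ and $b_{t,k}$ over $\mathcal B$. On the event $\{T=t;\ X,Y\in\mathcal B\}$, agreement on a key other than $k^*$ is then at most $5^ne^{E/4}$ times as likely as disagreement. Agreement on $k^*$ has probability at most $\mathbb P(T=t)/S$. Summing over $t$ and $\mathcal B$,

$$\frac34\le(1+5^ne^{E/4})\,\varepsilon+\frac{N^n}S\le\frac14+\frac{N^n}S.$$

Thus $S\le2N^n$. ∎

### B. From a Protocol to a Labeling

Assume that $M<\infty$ and $\sigma\le1/(12n^2)$. Let $\mathbb P_{v,v'}$ describe the protocol run on independent inputs $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$. If an input leaves $[0,1[^n$, there is no output. Events involving $T,K_A,K_B$ are understood to require an output. By (3),

$$\mathbb P_{v,v'}(T=t,K_A=k,K_B=k')=A_{t,k}(v)\,B_{t,k'}(v'),$$

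where $A_{t,k},B_{t,k'}\in[0,1]$ are the Gaussian averages of $a_{t,k},b_{t,k'}$, extended by zero. Put $\operatorname{err}(u)=\mathbb P_{u,u}(K_A\ne K_B)$.

Let $\mathcal C=[\frac1{4n},1-\frac1{4n}]^n$. A point $v\in\mathcal C$ is *labeled* if $\max_{t,k}A_{t,k}(v)B_{t,k}(v)\ge1/(4M)$. Its label is the first maximizing pair $(t,k)$ in a fixed order. Two labels *conflict* if they have the same transcript and different keys. A set of labels without conflicts has at most $M$ elements.

**Lemma 4.**

*a) Over $[0,1]^n$, we have $\int\operatorname{err}(u)\,du\le\varepsilon$ and $\int A_{t,k}(u)B_{t,k}(u)\,du\le1/S$.*

*b) If $\operatorname{err}(u)<(4M)^{-4}e^{-2\rho^2}$, then all points of $\mathcal C$ within Euclidean distance $\rho\sigma$ of $u$ are labeled, and no two of their labels conflict.*

*c) If $v$ has label $(t,k)$ and $\|u-v\|\le\sigma$, then $A_{t,k}(u)B_{t,k}(u)\ge(4eM)^{-2}$.*

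*Proof.* For an event $\mathcal E$ concerning the outputs, $\int\mathbb P_{u,u}(\mathcal E)\,du=\nu^n\,\mathbb P(\mathcal E)\le\mathbb P(\mathcal E)$. This gives a).

Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$\mathbb P_{v,v'}(\mathcal E)^2\le\mathbb P_{u,u}(\mathcal E)\exp\frac{\|v-u\|^2+\|v'-u\|^2}{\sigma^2}.\tag{8}$$

Taking $v'=v$ proves c).

For any two points $v,v'$ as in b), inequality (8) gives $\mathbb P_{v,v'}(K_A\ne K_B)<(4M)^{-2}$. In particular, $\operatorname{err}(v)\le1/4$. By Chebyshev's inequality, $\mathbb P_{v,v}(\text{no output})\le32n^3\sigma^2\le1/4$. Applying (4) for each $t$,

$$\sum_t\max_kA_{t,k}(v)B_{t,k}(v)\ge\frac34-2\operatorname{err}(v)\ge\frac14.$$

Hence $v$ is labeled. If $v$ and $v'$ had conflicting labels $(t,k)$ and $(t,k')$, then $\mathbb P_{v,v'}(K_A\ne K_B)\ge A_{t,k}(v)B_{t,k'}(v')\ge(4M)^{-2}$, a contradiction. ∎

### C. At Most $n$ Transcripts

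The next proof uses two scales. At the scale of the jitter, the fraction of points with a nearby conflict is of order at most $\varepsilon$. This yields the factor $\varepsilon^{1/M}$ in (1). At the larger scale $\sigma\sqrt E$, conflicts are still rare enough for the labeling to be made constant on most blocks. This yields the factor $\sqrt E$.

**Theorem 1.** *If $M\le n$, then $\log S\le F+\mathcal O(n\log 2n)$.*

*Proof.* Here $m=M-1$. Put $W=\min(\sqrt E,1/\sigma)$ and $L=\min(\varepsilon^{-1/M},1/\sigma)$. Then

$$2^F=\sigma^{-n}W^{-m}L^{-(n-m)},\tag{9}$$

and $W\le\sqrt nL$ by (2). Let $\kappa=10^9n^2$. If $L<\kappa^2$, the theorem follows from (9) and the first bound in (7). Assume that $L\ge\kappa^2$. Then $\sigma\le\kappa^{-2}$, so Lemma 4 applies.

*Step 1: the scales.* Let $\ell_0=\varepsilon^{-1/M}/\kappa$. Since $\ell_0\ge\kappa$, we have $\ln\ell_0\ge\max(18,E/(2M))$. Put

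$$w=\Big\lfloor\min\big(\sqrt{(\ln\ell_0)/18},\ L/\kappa\big)\Big\rfloor\ge1,$$

and let $\ell$ be the largest multiple of $w$ not exceeding $L/\kappa$. Then

$$w\ge\frac W{2\kappa\sqrt n},\qquad\ell\ge\frac L{2\kappa},\qquad w\le\ell\le\ell_0,\qquad e^{18w^2}\le\ell_0.\tag{10}$$

*Step 2: a grid with few bad vertices.* Let $h=\sigma/\sqrt n$. Fill $\mathcal C$ with a maximal regular array of cubes of side $\ell h$, called tiles. Since $\ell h\le1/(4n)$, the tiles have total volume at least $(1-\frac3{4n})^n\ge1/4$. Divide each tile into $\ell^n$ cells of side $h$ and diameter $\sigma$. The lowest corners of the cells are the *vertices*.

Call a vertex *$\rho$-good* if its cell contains a point $u$ with

$$\operatorname{err}(u)<\eta_\rho:=(4M)^{-4}e^{-2(\rho+1)^2},$$

and *$\rho$-bad* otherwise. By Lemma 4b, the vertices within maximum-norm distance $\rho h$ of a $\rho$-good vertex are all labeled, without conflicts.

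Let $\beta_\rho$ be the fraction of $\rho$-bad vertices in a tile. By Lemma 4a, the average of $\eta_\rho\beta_\rho$ over the tiles is at most $4\varepsilon$. Some tile therefore has $\eta_1\beta_1+\eta_{2w}\beta_{2w}\le8\varepsilon$. We work in this tile from now on. By (10),

$$\beta_1\le8(4M)^4e^8\varepsilon,\qquad\beta_{2w}\le8(4M)^4\ell_0\,\varepsilon.\tag{11}$$

By Lemma 4a and 4c, the number of vertices carrying any one label is at most

$$V=(4eM)^2h^{-n}/S.\tag{12}$$

*Step 3: relabeling.* Divide the vertices into cubical blocks of side $w$. A block is *clean* if it contains a $2w$-good vertex. At most $\beta_{2w}\ell^n$ vertices lie outside clean blocks.

A clean block is fully labeled and carries at most $M$ labels. Give all its vertices its most frequent label. Any one label is then assigned to at most $MV/w^n$ clean blocks. In the other blocks, the $1$-good vertices keep their labels, and the $1$-bad vertices receive a new label $\star$, which conflicts with nothing.

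Two vertices at maximum-norm distance $h$ never have conflicting new labels. Indeed, suppose that neither label is $\star$. If one vertex lies in a clean block, both new labels are old labels of vertices within distance $2wh$ of a $2w$-good vertex of that block. Otherwise, both vertices are $1$-good and have kept their labels.

*Step 4: counting rainbow paths.* Use the new labeling, and fix any label $i$, possibly $\star$. The vertices of a path are pairwise at maximum-norm distance $h$. A rainbow path therefore has at most $M$ labels other than $\star$. So $R_k(i)=0$ for $k>M$, and every rainbow $M$-path contains a $1$-bad vertex. Each vertex lies on at most $(k+1)n^k$ paths with $k$ steps. Hence

$$R_M(i)\le(M+1)n^M\beta_1\ell^n.$$

Now let $k\le m$. At most $(k+1)n^k\beta_{2w}\ell^n$ of the $k$-paths meet a block that is not clean. In any other rainbow $k$-path, every step crosses a wall between blocks. Fix the $k$ directions of such a path, the position of its vertex labeled $i$, and the block of that vertex. Then $k$ coordinates of the vertex are determined, which leaves $w^{n-k}$ choices. Thus

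$$R_k(i)\le(k+1)n^k\big(\beta_{2w}\ell^n+MVw^{-k}\big).$$

*Step 5: conclusion.* Insert these counts in Lemma 3. Both $\sum_{k\le m}(k+1)!\,n^k$ and $(M+1)!\,n^M$ are at most $(2n^2)^M$. Since $w\le\ell$, we get

$$1\le(2n^2)^M\Big(\beta_{2w}\ell^m+\beta_1\ell^M+\frac{MV}{w^m\ell^{n-m}}\Big).$$

By (10), (11), and $\varepsilon\ell_0^M=\kappa^{-M}$, the first two terms contribute at most

$$2048(1+e^8)M^4(2\cdot10^{-9})^M<\frac12.$$

The third term therefore contributes at least $1/2$. By (12),

$$S\le2M(4eM)^2(2n^2)^Mn^{n/2}\,\sigma^{-n}w^{-m}\ell^{-(n-m)}.$$

The theorem follows from (9) and (10). ∎

## VI. Key-Agreement Codes

Both parties first apply the distribution function of $X_1$ to each measured position. In this section, $x$ and $y$ denote the resulting vectors, and $\Delta=\|x-y\|_\infty$. The vector $x$ is uniform on $[0,1[^n$. By Lemma 1, the transformation is strictly increasing and $2$-Lipschitz. The bound on $p(y|x)$ in that lemma and $2Q(z)\le e^{-z^2/2}$ give

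$$\mathbb P(\Delta\ge\tau\mid x)\le5n\exp\Big(-\frac{\tau^2}{16\sigma^2}\Big),\qquad\tau\ge0.\tag{13}$$

The codes below have $M=m+1\le n+1$, and the transcript is one message $T\in\mathbb Z_M$ from Alice.

### A. Staggered Bins

Let $H\ge1$ be an integer. For $\varphi\in[0,1]^m$ and a *shift* $j\in\mathbb Z_M$, define the digits

$$D_j(\varphi)=\Big(\Big\lfloor H\varphi_k-\frac{j+1/2}M\Big\rfloor\bmod H\Big)_{k=1}^m.$$

Coordinate $k$ *blocks* shift $j$ if $MH\varphi_k$ is at distance less than $1/4$ from $j+\frac12+M\mathbb Z$. Each coordinate blocks at most one shift, so some shift is unblocked. A coordinate with $\varphi_k\le1/(4MH)$ blocks none.

**Lemma 5.** *Let $\varphi$ be uniform on $[0,1]^m$. Given $\varphi$, let $T$ be uniform on the unblocked shifts. Then $D_T(\varphi)$ is uniform on $\mathbb Z_H^m$ and independent of $T$. Moreover, $D_T(\varphi')=D_T(\varphi)$ whenever $\|\varphi'-\varphi\|_\infty<1/(4MH)$.*

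*Proof.* The blocked set depends only on the fractional parts $\{H\varphi_k\}$. The vector of integer parts $\lfloor H\varphi_k\rfloor$ is therefore uniform and independent of the pair formed by the fractional parts and $T$. The digits differ from the integer parts, modulo $H$, by a function of that pair. This proves the first claim. The second holds because $T$ is unblocked. ∎

Taking $\varphi=(x_1,\dots,x_m)$ and $\varphi'=(y_1,\dots,y_m)$, and using (13), gives the classical construction.

**Proposition 2.** *For $m\le n$ and $H\ge1$, there is a one-way protocol with $m+1$ messages, $S=H^m$, and*

$$P_e\le5n\exp\Big(-\frac\gamma{(16(m+1)H)^2}\Big).$$

When $m<n$, this code discards $n-m$ photons. If we also quantize those photons, their bin edges may spoil the only unblocked shift. We avoid this by building $\varphi$ from the distances of all $n$ photons to their bin edges. Each photon near an edge will force one coordinate of $\varphi$ close to zero, where that coordinate blocks nothing. Sorting the distances would have this effect, but it would destroy uniformity, which Lemma 5 needs for secrecy.

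### B. A Sorting Map That Preserves Uniformity

**Lemma 6.** *For $m\le n$, there is a map $\Psi:[0,1]^n\to[0,1]^m$ with the following properties.*

*a) It sends the uniform distribution to the uniform distribution.*

*b) It is $\Lambda$-Lipschitz in the maximum norm, with $1\le\Lambda\le(2n)^{\mathcal O(1)}$.*

*c) If $s$ inputs are zero, then the first $\min(s,m)$ outputs are zero.*

*Proof.* Define a gate on $[0,1]^2$ that sorts its inputs into $a\le b$ and outputs

$$(a+c,\ b-c),\qquad c=\min(a,1-b).$$

The gate is $2$-Lipschitz. On $a+b\le1$, the output is $(2a,b-a)$. On $a+b\ge1$, it is $(a+1-b,2b-1)$. These two affine maps have determinant $2$. They send the two halves of the triangle $\{a\le b\}$ onto the halves of the square below and above its antidiagonal. So the gate preserves the uniform distribution. If $a=0$, it outputs $(0,b)$, as an ordinary comparator does.

Ajtai, Komlós, and Szemerédi [18] proved that $n$ numbers can be sorted by a fixed network of $\mathcal O(\log 2n)$ layers of disjoint comparators. Replace each comparator by our gate, and let $\Psi$ consist of the first $m$ outputs. Properties a) and b) follow.

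For c), run the ordinary network on the binary vector that has zeros exactly where the input does. By induction over the layers, each wire carrying zero in that run also carries zero in the modified network. The ordinary network moves the $s$ zeros to the first $s$ wires. ∎

For fixed $n$, any sorting network can be used. Logarithmic depth matters only for the size of the remainder in Theorem 3.

### C. The Two-Level Code

Let $M\le n$, let $N,H\ge1$ be integers, and put $\alpha=1/(8\Lambda MH)$. The protocol is as follows.

- Alice writes $MNx_i=\iota_i+\xi_i$, with $\iota_i\in\mathbb Z$ and $\xi_i\in[-\frac12,\frac12[$. The *type* of photon $i$ is $\iota_i\bmod M$.
- She computes $\varphi(x)=\Psi(2|\xi_1|,\dots,2|\xi_n|)$.
- For each shift $j$, she computes the *margin* $\mu_j$. This is the minimum of $\alpha$ and of $|\xi_i|$ over the photons of type $j$.
- Among the shifts not blocked by $\varphi(x)$, she sends one of largest margin, breaking ties uniformly. This shift is $T$.
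- Her key consists of the *coarse digits* $\lfloor Nx_i-T/M\rfloor\bmod N$, for $i=1,\dots,n$, and the *fine digits* $D_T(\varphi(x))$.
- Bob computes the same digits from $y$ and $T$.

**Theorem 2.** *This protocol has perfect secrecy, key size $S=N^nH^m$, and*

$$P_e\le5n\Big[(8n^2N\sigma)^M+\exp\Big(-\frac\gamma{(32\Lambda n^2NH)^2}\Big)\Big].\tag{14}$$

*Proof. Secrecy.* The vector $(2|\xi_i|)_i$ is uniform on $[0,1]^n$, so $\varphi(x)$ is uniform. The types are independent, uniform on $\mathbb Z_M$, and independent of $(|\xi_i|)_i$. Given $(|\xi_i|)_i$, the blocked set is fixed and the margins are exchangeable. Hence $T$ is conditionally uniform on the unblocked shifts. By Lemma 5, the fine digits are uniform and independent of $T$.

The fine digits and $T$ depend only on $(\{Nx_i\})_i$ and the tie-breaking randomness. Given these, $(\lfloor Nx_i\rfloor)_i$ is uniform on $\mathbb Z_N^n$, and the coarse digits are a fixed cyclic translate of it. The whole key is therefore uniform and independent of $T$.

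*A sufficient condition for agreement.* Suppose that $MN\Delta<\mu_T$. Coarse digit $i$ changes only when $MNx_i$ crosses $T+M\mathbb Z$. The distance to that set is $|\xi_i|$ if photon $i$ has type $T$, and is at least $1/2$ otherwise. So the coarse digits agree. Also, $|\xi_i|$ is the distance from $MNx_i$ to $\mathbb Z$, which gives

$$\|\varphi(x)-\varphi(y)\|_\infty\le2\Lambda MN\Delta<2\Lambda\alpha=\frac1{4MH}.$$

By Lemma 5, the fine digits agree.

*The margin.* Let $s$ be the number of photons with $|\xi_i|<\alpha$. Replacing their inputs to $\Psi$ by zero changes each output by at most $2\Lambda\alpha$. By Lemma 6c, the first $\min(s,m)$ coordinates of $\varphi(x)$ are at most $1/(4MH)$, so they block nothing.

If $s\le m$, at most $m-s$ shifts are blocked and at most $s$ shifts have margin below $\alpha$. There are $m+1$ shifts, so $\mu_T=\alpha$. If $s>m$, no shift is blocked, and $\mu_T=\max_j\mu_j$. Consequently, for $\tau\le\alpha$, the event $\mu_T<\tau$ requires a photon of each type with $|\xi_i|<\tau$. These $M$ photons are distinct, and a union bound gives

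$$\mathbb P(\mu_T<\tau)\le(2n\tau/M)^M,\qquad0\le\tau\le\alpha.$$

*The error probability.* Put $\theta=4MN\sigma$. By (13),

$$\frac{P_e}{5n}\le\mathbb E\,e^{-\mu_T^2/\theta^2}=\int_0^\infty\mathbb P(\mu_T<\tau)\frac{2\tau}{\theta^2}e^{-\tau^2/\theta^2}d\tau\le\Gamma\Big(1+\frac M2\Big)(8nN\sigma)^M+e^{-\alpha^2/\theta^2}.$$

Finally, $\Gamma(1+M/2)\le M!\le n^M$ and $\alpha/\theta\ge1/(32\Lambda n^2NH\sigma)$. ∎

## VII. Maximal Key Length and Optimal Diversity

### A. The Maximal Key Length

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge1$, $1\le M\le\infty$, $0<\sigma\le1/4$, and $0<\varepsilon\le1/2$,*

$$\big|\log S^*(n,M,\sigma,\varepsilon)-F\big|\le Cn\log 2n,$$

*where $F$ is given by (1). The lower bound is attained by a one-way protocol with at most $\min(M,n+1)$ messages.*

*Proof.* The upper bound is Theorem 1 for $M\le n$ and Proposition 1 for $M>n$.

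For the lower bound, first use Proposition 2 with

$$H=\max\Big(1,\Big\lfloor\frac1{16(m+1)\sigma\sqrt{\ln(5n/\varepsilon)}}\Big\rfloor\Big).$$

Then $P_e\le\varepsilon$, since $H=1$ gives a constant key with no errors. As $E\ge\ln2$, we have $\ln(5n/\varepsilon)=\mathcal O(E\log 2n)$. The key length is thus at least the first term of (1), minus $\mathcal O(n\log 2n)$. This settles $M>n$.

For $M\le n$, put

$$\Omega=\frac1{32\Lambda n^2\sigma\sqrt{\ln(10n/\varepsilon)}},\qquad\Omega'=\min\Big(\Omega,\frac{\varepsilon^{1/M}}{80n^3\sigma}\Big).$$

By Lemma 6b and (2),

$$\Omega\ge\frac{(2n)^{-\mathcal O(1)}}{\sigma\sqrt E},\qquad\Omega'\ge(2n)^{-\mathcal O(1)}\frac{\varepsilon^{1/M}}\sigma.$$

If $\Omega'<1$, the second term of (1) is $\mathcal O(n\log 2n)$, and the preceding code suffices. Otherwise, use Theorem 2 with $N=\lfloor\Omega'\rfloor$ and $H=\lfloor\Omega/N\rfloor$. Each term of (14) contributes at most $\varepsilon/2$, and

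$$S=(NH)^mN^{n-m}\ge2^{-n}\Omega^m(\Omega')^{n-m}.$$

Since $\Omega\ge\Omega'\ge1$, this gives $\log S\ge F-\mathcal O(n\log 2n)$. ∎

In particular, one message of $\lceil\log(n+1)\rceil$ bits comes within $\mathcal O(n\log 2n)$ key bits of unlimited two-way discussion, however small $\sigma$ and $\varepsilon$ are.

### B. The Diversity–Multiplexing Tradeoff

Fix $n$ and $M$, and consider a family of protocols indexed by $\gamma$. Its multiplexing gain and its diversity order are, respectively,

$$\liminf_{\gamma\to\infty}\frac{\log S}{\frac12\log\gamma}\qquad\text{and}\qquad\liminf_{\gamma\to\infty}\frac{-\log P_e}{\log\gamma}.$$

One pair has secrecy capacity asymptotic to $\frac12\log\gamma$ [1, Cor. 2], so gain $r$ corresponds to the fraction $r/n$ of capacity. Let $d^*(r)$ be the supremum of the diversity orders of families with gain at least $r$.

**Corollary 1.** *For $0<r\le n$,*

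$$d^*(r)=\begin{cases}\infty,&r\le M-1,\\[1ex]\dfrac{M(n-r)}{2(n-M+1)},&r>M-1.\end{cases}\tag{15}$$

*One-way protocols attain these values.*

*Proof.* With $\varepsilon=\exp(-\ln^2\gamma)$, Theorem 3 gives gain $m$ and infinite diversity. This proves the first case.

Let $r>M-1$, so that $M\le n$. For $\varepsilon=\gamma^{-d}$ with $d>0$, Theorem 3 gives

$$\lim_{\gamma\to\infty}\frac{\log S^*}{\frac12\log\gamma}=m+(n-m)\max\Big(0,1-\frac{2d}M\Big).$$

This is at least $r$ exactly when $d\le M(n-r)/(2(n-m))$. A family of diversity greater than $d$ has $P_e\le\gamma^{-d}$ for large $\gamma$, so the converse follows. Achievability follows as well for $r<n$. For $r=n$, take $\varepsilon=1/2$. ∎

**Corollary 2.** *Fix $M\le n$ and $M-1<r<n$. As $\gamma\to\infty$, the infimum of $P_e$ over protocols with $S\ge\gamma^{r/2}$ is*

$$\Theta\Big(\gamma^{-d^*(r)}\,(\ln\gamma)^{\frac{M(M-1)}{2(n-M+1)}}\Big),$$

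*with constants depending only on $n$, $M$, and $r$.*

*Proof.* Let $\varepsilon$ be a constant $c$ times the expression inside $\Theta$. Then $E\sim d^*(r)\ln\gamma$, and both arguments of $\log^+$ in (1) tend to infinity. Hence

$$2^F\sim c^{(n-m)/M}\,d^*(r)^{-m/2}\,\gamma^{r/2}.$$

By Theorem 3, eventually $S^*\ge\gamma^{r/2}$ if $c$ is large, and $S^*<\gamma^{r/2}$ if $c$ is small. ∎

### C. The Size of the Remainder

The following bound shows that a short discussion also has a cost that depends only on $n$ and $M$. It adapts the Brunn–Minkowski argument of [14].

**Proposition 3.** *If $M<\infty$, $\sigma\le1/(12n^2)$, and $10\ln(4M)\le E\le\gamma$, then*

$$\Big(\frac{S^*}{4M}\Big)^{1/n}\le1+\frac{5\sqrt n\,\big((4M)^{1/n}-1\big)}{\sigma\sqrt E}.$$

*Consequently, the remainder in Theorem 3 cannot be replaced by $o(n\log n)$.*

*Proof.* Take a protocol with $S=S^*$. By Lemma 4a, the set of $u\in\mathcal C$ with $\operatorname{err}(u)\le4\varepsilon$ has volume at least $1/2-1/4$. Apply Lemma 4b with $\rho^2=E/5$. All points of this set are labeled, and any two with conflicting labels are more than $\sigma\sqrt{E/5}$ apart. The part $\mathcal D$ of this set with a given label has volume at most $4M/S$.

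Put $\lambda=\sigma\sqrt E/(5\sqrt n)$. The open set $(1-\lambda)\mathcal D+\lambda\,]0,1[^n$ lies in the unit cube, within distance $\sigma\sqrt E/5$ of $\mathcal D$. For a fixed transcript, these sets are therefore disjoint. By the Brunn–Minkowski inequality, each has volume at least

$$\operatorname{vol}(\mathcal D)\,\Big(1-\lambda+\lambda\Big(\frac S{4M}\Big)^{1/n}\Big)^n.$$

Summing over all labels shows that the second factor is at most $4M$. This is the stated bound.

For $M=n+1$, fix $E=10\ln(4M)$ and let $\sigma$ be small enough. The bound becomes $\log S^*\le F-\frac n2\log n+n\log\log 4n+\mathcal O(n)$. ∎

### D. A Summary of Diversity Limits

Table I evaluates (15) for eight photon pairs.

**Table I. Optimal diversity order for $n=8$.**

| Transcripts $M$ | $r=2$ | $r=4$ | $r=6$ | $r=7.5$ | $r=8$ |
|---|---|---|---|---|---|
| 1 (no discussion) | 3/8 | 1/4 | 1/8 | 1/32 | 0 |
| 2 (one bit) | 6/7 | 4/7 | 2/7 | 1/14 | 0 |
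| 4 (two bits) | ∞ | 8/5 | 4/5 | 1/5 | 0 |
| 8 (three bits) | ∞ | ∞ | ∞ | 2 | 0 |
| 9 or more | ∞ | ∞ | ∞ | ∞ | ∞ |

For $M=1$ and $r\to0$, formula (15) tends to the uncoded diversity $1/2$ of [1]. For $2\le M\le n$, it jumps from infinity to $M/2$ as $r$ passes $M-1$. The fine digits can make a large difference. With $H=1$, bound (14) gives only $M(n-r)/(2n)$. At $n=M=8$ and $r=7.5$, this is $1/4$, whereas the optimum is $2$.

The BCH code of [1] uses 126 photons with 8 bins each. It discloses 117 bits, keeps 261, and has diversity 7. On the same photons, Proposition 2 sends 7 bits, keeps all 378, and has infinite diversity. So infinite diversity carries no code-rate penalty once Alice may shift her bins. This comparison is asymptotic in the SNR. The staggered bins have narrow margins, and we do not claim an improvement over the codes of [1], [4] at moderate SNR.

## VIII. Conclusions

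For TE-QKD with Gaussian jitter and an eavesdropper limited to the public discussion, we determined the maximal key length to within $\mathcal O(\log 2n)$ bits per photon. For every fixed block length and number of transcripts, we obtained the exact diversity–multiplexing tradeoff. Infinite diversity at multiplexing gain $r$ requires $\lceil r\rceil+1$ transcripts, and a single message with that many values attains it.

The constants in Theorem 3 are large, so sharper bounds are needed for numerical design. Dark counts, detector downtime, and eavesdroppers with side information are outside the model, and their effect on the tradeoff remains to be determined.
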